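\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cL}{\mathcal L}
\newcommand{\Split}{\mathrm{Split}}

\title{Parallel Feature Selection under Arbitrary Data Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature selection can be parallelized with almost no communication: each machine selects a model on its own subset, and a vote decides. The guarantees for such methods assume that the observations were assigned to machines at random, which cannot be arranged without moving the data. We determine what selection costs when the pooled sample of size $n$ is i.i.d.\ but its partition is arbitrary. Suppose that there are $s$ non-zero coefficients of size at least $b$, that the noise level is $\sigma$, and that the subsets are large enough for voting to work after a random split. For well-conditioned Gaussian designs, we give a polynomial-time polling algorithm that recovers the true model under any partition. All machines together send $s+\sigma^2/b^2$ bits, up to logarithmic factors. We prove that in high dimensions no interactive protocol improves on this by more than a factor $n^{o(1)}$, provided that the number of machines tends to infinity. Additional data therefore do not reduce the cost. Two machines behave differently: their optimal cost is $s+\sigma^4/(nb^4)$, up to logarithmic factors.
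\end{abstract}

\section{Introduction}
When a data set is spread over many machines, communication often limits what can be computed from it. In a regression with $p$ features, even one gradient or one observation takes $p$ numbers to send. The {\em message} algorithm of Wang, Peng and Dunson \cite{wpd} avoids sending either. Every machine selects features locally, the features chosen by a majority form the model, and local least squares fits on that model are averaged. Chen and Xie \cite{cx} proposed a similar vote. If the true model has $s$ features, a machine has to name only about $s$ of them.

This approach has since been developed considerably. Votes based on debiased estimates, low quorums, greedy selection or signs can handle weaker signals and other losses \cite{barghi,akn,fn,chang}. Acharya et al.\ \cite{adfs} study learning with communication sublinear in $p$, and ask how far the assumptions behind the support recovery approach can be relaxed. Other methods reach the full data estimation rate by sending order $p$ numbers per machine \cite{lee,wksz}, and a dependence on $p$ is unavoidable when signals are too weak to be seen locally \cite{bgmnw}. All of these results take each subset to be a random sample. Stored data, however, are often grouped by time, site or outcome, and shuffling them means transmitting nearly the whole data set. The methods we know of that tolerate an arbitrary partition exchange full vectors or raw observations \cite{boyd,pan,ghadiri}, so they lose the main advantage of voting.

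We ask how much communication feature selection needs if the pooled data follow the usual model and nothing is assumed about the partition. Let $n$ be the sample size, $m$ the number of machines, $\sigma$ the noise level and $b$ the size of the smallest non-zero coefficient. Up to factors $n^{o(1)}$, the optimal total number of bits is as follows (Theorem \ref{thm:main}).
\begin{center}
\begin{tabular}{ll}
\hline
Partition & Bits necessary and sufficient\\
\hline
random, or determined by the features & $s$\\
arbitrary, $m=2$ & $s+\sigma^4/(nb^4)$\\
arbitrary, $m\to\infty$ at any rate & $s+\sigma^2/b^2$\\
\hline
\end{tabular}
\end{center}
The last line is the main result. A central analyst would select the model from about $(s+\sigma^2/b^2)\log p$ observations, each consisting of $p$ numbers. Under any partition, a polylogarithmic number of bits for each such observation is enough. No protocol does substantially better, even if every machine holds far more data than the central analyst needs.

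Several of our tools come from earlier work. The algorithm samples a coordinate in proportion to its square, as in \cite{chw} and in the heavy hitter protocols of Huang et al.\ \cite{hxzw}, who also discard small local entries. Its outer loop is a variant of hard thresholding pursuit \cite{foucart} and forward-backward selection \cite{zhang}. The lower bound starts from the Fisher information bound of Barnes et al.\ \cite{bho} and the two-party $\ell_\infty$ argument of Bar-Yossef et al.\ \cite{bjks}. That argument leads only to the second line of the table. The main new ingredient is a recursion that hides the signal under nested masks of different sizes, together with an inequality that transfers hardness from one size to the next.

Section 2 sets up the problem and describes the algorithm. Section 3 states the upper and lower bounds, and Section 4 discusses what remains open. The appendices contain the proofs.

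\section{Parallelized framework}
We work with the linear model
\[
Y=X\beta+\epsilon,
\]
where $X$ is $n\times p$ and $p\ge2$. The support $S$ of $\beta$ has at most $s$ elements, $|\beta_j|\ge b$ on $S$, and $\|\beta\|\le R$, where $R\ge b$. Unmarked norms are Euclidean or operator norms. The rows are divided into $m\ge2$ subsets $(Y^{(i)},X^{(i)})$ of size $n_0=n/m$. A {\em partition rule} chooses this division. It may be randomized and may depend on $X$, $Y$ and $\beta$, but it cannot change any observation.

A {\em protocol} lets the machines write bits on a shared blackboard, over any number of rounds. The machines have common random coins, which the partition rule does not see. The blackboard and the coins determine who writes next and what the final output is. The cost is the largest possible total number of bits written. In a star network this is the traffic from the machines to the center. In the other direction, our algorithm needs only that a machine be told the current sparse iterate when it is polled.

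A majority vote is easily gerrymandered in this model. Take standard Gaussian features, Gaussian errors and $\beta=be_1$, with $(b/\sigma)\log n$ small. Outside a set of probability $O(n^{-3})$, the density of a row is at least $0.95$ times its density under $\beta=be_2$; see \eqref{eq:ratio}. Rejection sampling can then fill nine tenths of the machines with rows that are, up to $o(1)$ in total variation, an i.i.d.\ sample from the wrong model. With any consistent local selector, the vote elects feature 2. The evidence for feature 1 sits in the few subsets that a median treats as outliers, so votes must carry weights.

Our weights come from the correlations between features and residuals,
\[
g^{(i)}(\theta)=\frac1{n_0}X^{(i)T}(Y^{(i)}-X^{(i)}\theta),\qquad
g(\theta)=\frac1m\sum_{i=1}^m g^{(i)}(\theta)=\frac1nX^T(Y-X\theta).
\]
The average $g$ does not depend on the partition. Given a working model $T$ and a poll size $k$, a {\em ballot} at $\theta$ is cast as follows.
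\begin{enumerate}
\item The coins select a machine $i$ uniformly at random.
\item The machine forms a vector $u$ from $g^{(i)}(\theta)$. For a {\em closed} ballot it keeps the entries in $T$, and for an {\em open} ballot it keeps the $k$ entries of largest magnitude. The rest are set to zero.
\item It draws one feature $J$ with probability $u_J^2/\|u\|^2$. It sends $J$ and the weight $w=\|u\|^2/u_J$, rounded at random and without bias to an adjacent multiple of $\sqrt{c_0}\,b$. If $u=0$, it sends $w=0$.
\end{enumerate}
The value of the ballot is $we_J$, and a {\em poll} is the average of $k$ independent ballots. Algorithm \ref{alg} uses closed polls to fit the working model and open polls to find missing features. It takes medians across independent polls instead of across subsets. The constants $\kappa$ and $c_0$ are defined in Section 3.

\begin{algorithm}[htb]
\caption{Selection by polling}\label{alg}
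\begin{algorithmic}[1]
\State Input $s,b,R,\kappa$, the poll size $k$ and a repetition count $N$
\State $T\gets\emptyset$, $\lambda\gets R$, $\lambda_*\gets b/(12\kappa)$
\For{$N$ stages}
  \For{$l=1$ to $N$ in parallel}
    \State $\theta\gets0$; then repeat $N$ times: $\theta\gets\theta+(\text{closed poll at }\theta)$
    \State $z^{(l)}\gets\theta+(\text{open poll at }\theta)$
  \EndFor
  \State $\hat z_j\gets\mathrm{median}\{z^{(l)}_j:l\le N\}$ for every $j$
  \State $A\gets\{j\notin T:|\hat z_j|>2\lambda\}$, keeping only the $s$ largest $|\hat z_j|$ if there are more
  \State $D\gets\{j\in T:|\hat z_j|<\lambda/2\}$
  \State $T\gets(T\cup A)\setminus D$, \quad $\lambda^2\gets\max\{\lambda_*^2,(1-\frac1{300\kappa^2})\lambda^2\}$
\EndFor
\State \Return $T$
\end{algorithmic}
\end{algorithm}

\section{Theory}
We first analyze the algorithm on a fixed data set with a fixed partition, and then show that its cost is essentially optimal.

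Write $\hat\Sigma=X^TX/n$, and let $\beta^o$ be the full data least squares fit on the true model $S$. Let $\|u\|_{(k)}$ be the Euclidean norm of the $\min(k,p)$ largest entries of $u$ in magnitude. Fix $\kappa\ge1$, and set $s^*=\lceil400\kappa^2\rceil s$ and $c_0=10^{-7}\kappa^{-4}$. The letter $C$ denotes constants that depend only on $\kappa$. We use three conditions.
\begin{enumerate}
\item[A.1] \textbf{Sparse Riesz condition for the pooled design.} If $u$ has at most $s^*$ non-zero entries, then $\|u\|^2/\kappa\le u^T\hat\Sigma u\le\|u\|^2$.
\item[A.2] \textbf{Conditions on the pooled fit.} We have $\min_{j\in S}|\beta^o_j|\ge b/2$, $\|\beta^o\|\le2R$ and $\|g(\beta^o)\|_\infty\le b/(96\kappa^2)$.
\item[A.3] \textbf{Condition on the poll size.} We have $k\ge s^*$, and whenever $|\mathrm{supp}(\theta)\cup S|\le s^*$,
\[
\frac1m\sum_{i=1}^m\|g^{(i)}(\theta)\|_{(k)}^2\le c_0k\Big(b^2+\frac{\|\theta-\beta^o\|^2}{s}\Big).
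\]
\end{enumerate}
A.1 and A.2 do not involve the partition, and no irrepresentable condition is needed. A.3 only limits how many large correlations the subsets can display. Every subset may favor a wrong model.

By the {\em Gaussian model} we mean that the rows of $X$ are i.i.d.\ $N(0,\Sigma)$ and the errors are i.i.d.\ $N(0,\sigma^2)$, independent of $X$. Here $\Sigma$ is unknown, with eigenvalues in $[2/\kappa,1/2]$ for a fixed $\kappa\ge4$. After rescaling, this covers any bounded condition number. Theorem \ref{thm:just} in Appendix C shows that if $n_0\ge C(s+\sigma^2/b^2)\log p$, then A.1--A.3 hold with high probability for {\em all partitions simultaneously}, with
\begin{equation}\label{eq:k}
k=\lceil C(s+\sigma^2/b^2)\log(em)\rceil .
\end{equation}
This is the usual order of subset size at which the Lasso succeeds on one random subset. The same conclusion holds for i.i.d.\ heavy-tailed errors with second moment $\sigma^2$.

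\begin{theorem}[Polling]\label{thm:upper}
Assume A.1--A.3. Let $0<\delta<1/2$, $\cL=\log(pkR/(b\delta))$ and $N=\lceil C\cL\rceil$. Algorithm \ref{alg} can be run in polynomial time with at most $Ck\cL^4$ bits and $C\cL^2$ rounds, and it returns $S$ with probability at least $1-\delta$. Given $S$ and any $0<\eta\le b$, a further $Cms\log^2(mkR/\eta)$ bits yield an estimate $\bar\beta$ with $\|\bar\beta-\beta^o\|\le\eta$.
\end{theorem}

The term $\sigma^2/b^2$ in \eqref{eq:k} is needed even for independent features and a single true predictor of known size.

\begin{theorem}[Lower bound]\label{thm:lower}
Let the rows of $X$ be i.i.d.\ $N(0,I_p)$, with independent $N(0,\sigma^2)$ errors, and let $p\ge n_0\ge\sigma^2/b^2$. Suppose that a protocol of cost $B$ returns $\{j\}$ with probability at least $3/4$ when $\beta=be_j$, for every $j$ and every partition rule. Then for every integer $1\le\ell\le\log_2m$,
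\begin{equation}\label{eq:lower}
B\ge\frac{c^\ell}{\log^5n}\cdot\frac{\sigma^2}{b^2}\cdot\Big(\frac{\sigma^2}{n_0b^2}\Big)^{1/\ell},
\end{equation}
where $c\in(0,1)$ is an absolute constant.
\end{theorem}

For $m=2$ only $\ell=1$ is allowed, and \eqref{eq:lower} then decreases like $1/n$. The next result shows that this is the true behavior.

\begin{theorem}[Two machines]\label{thm:two}
In the Gaussian model, let $m=2$, $0<\delta<1/3$ and $n\ge C(s+\sigma^2/b^2)\log(p/\delta)$. There is a polynomial-time protocol of cost
\[
C\Big(s+\frac{\sigma^4}{nb^4}\Big)\log^4\frac{npR}{b\delta}
\]
that returns $S$ with probability at least $1-3\delta$ under every partition rule.
\end{theorem}

We combine these results using the sparsity and signal exponents of \cite{wpd}.

\begin{theorem}[Optimal communication]\label{thm:main}
In the Gaussian model, let $s=\lceil n^\iota\rceil$ and $b=\sigma n^{-(1-\tau)/2}$, with $0\le\iota<1$ and $0<\tau\le1$ fixed. Suppose that
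\[
(s+\sigma^2/b^2)\log^3n\le n_0\le p\le n^{O(1)},\qquad \sqrt s\le R/b\le n^{O(1)}.
\]
Let $B^*$ be the least cost of a protocol that returns $S$ with probability at least $3/4$, for all $\beta$ and $\Sigma$ in the model and all allowed partition rules. As $n\to\infty$:
\begin{enumerate}
\item[(a)] If the allowed rules are those independent of $\epsilon$ given $X$, then $B^*=n^{\iota+o(1)}$.
\item[(b)] If all rules are allowed and $m=2$, then $B^*=n^{\max\{\iota,\,1-2\tau\}+o(1)}$.
\item[(c)] If all rules are allowed and $m\to\infty$, then $B^*=n^{\max\{\iota,\,1-\tau\}+o(1)}$.
\end{enumerate}
\end{theorem}

For example, consider one true coefficient of size $\sigma n^{-1/4}$. Polylogarithmically many bits find it after a random partition, and also after an arbitrary partition between two machines. With an arbitrary partition among a growing number of machines, $n^{1/2+o(1)}$ bits are necessary and sufficient.

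\section{Discussion and conclusion}
Communication sublinear in the number of features does not require a random partition. Polling selects the true model wherever the observations are stored, and the full data fit on that model can then be reproduced. Grouping the data by their features costs essentially nothing. Grouping that depends on the response can cost about $\sigma^2/b^2$ bits, and it never costs much more.

One case is not settled. For a fixed $m\ge3$, our bounds place the exponent of $B^*$ between $\max\{\iota,1-\tau-\tau/\lfloor\log_2m\rfloor\}$ and $\max\{\iota,1-\tau\}$. This already separates four machines from two, but the exact exponent is open. Our algorithm also uses polylogarithmically many rounds where {\em message} uses two, and it assumes known bounds on $s,b,R,\sigma$ and $\kappa$. The constants were chosen to simplify the proofs, and we have not tested the method numerically.

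\begin{thebibliography}{99}\small
\bibitem{wpd} X. Wang, P. Peng and D. B. Dunson. Median selection subset aggregation for parallel inference. {\em NIPS}, 2014. arXiv:1410.6604.
\bibitem{cx} X. Chen and M. Xie. A split-and-conquer approach for analysis of extraordinarily large data. {\em Statistica Sinica}, 2014.
\bibitem{barghi} H. Barghi, A. Najafi and S. A. Motahari. Distributed sparse feature selection in communication-restricted networks. arXiv:2111.02802.
\bibitem{akn} C. Amiraz, R. Krauthgamer and B. Nadler. Recovery guarantees for distributed-OMP. arXiv:2209.07230.
\bibitem{fn} R. Fonseca and B. Nadler. Distributed sparse linear regression under communication constraints. arXiv:2301.04022.
\bibitem{chang} J. Chang, Y. Jiang, L. Yang and W.-X. Zhou. Communication-efficient distributed quantile regression via signed voting. arXiv:2611.40929.
\bibitem{adfs} J. Acharya, C. De Sa, D. J. Foster and K. Sridharan. Distributed learning with sublinear communication. {\em ICML}, 2019.
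\bibitem{lee} J. D. Lee, Q. Liu, Y. Sun and J. E. Taylor. Communication-efficient sparse regression. {\em JMLR}, 2017.
\bibitem{wksz} J. Wang, M. Kolar, N. Srebro and T. Zhang. Efficient distributed learning with sparsity. {\em ICML}, 2017.
\bibitem{bgmnw} M. Braverman, A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. {\em STOC}, 2016.
\bibitem{boyd} S. Boyd, N. Parikh, E. Chu, B. Peleato and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. {\em Found. Trends Mach. Learn.}, 2011.
\bibitem{pan} R. Pan, T. Ren, B. Guo, F. Li, G. Li and H. Wang. A note on distributed quantile regression by pilot sampling and one-step updating. {\em J. Bus. Econom. Statist.}, 2022.
\bibitem{ghadiri} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff and G. Ye. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146.
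\bibitem{chw} K. L. Clarkson, E. Hazan and D. P. Woodruff. Sublinear optimization for machine learning. {\em J. ACM}, 2012.
\bibitem{hxzw} Z. Huang, Z. Xiong, X. Zhu and Z. Wei. Simple and optimal algorithms for heavy hitters and frequency moments in distributed models. arXiv:2505.14250.
\bibitem{foucart} S. Foucart. Hard thresholding pursuit: an algorithm for compressive sensing. {\em SIAM J. Numer. Anal.}, 2011.
\bibitem{zhang} T. Zhang. Adaptive forward-backward greedy algorithm for learning sparse representations. {\em IEEE Trans. Inform. Theory}, 2011.
\bibitem{bho} L. P. Barnes, Y. Han and A. \"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. {\em JMLR}, 2020.
\bibitem{bjks} Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. {\em J. Comput. System Sci.}, 2004.
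\bibitem{ds} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. {\em Handbook of the Geometry of Banach Spaces}, vol. I, 2001.
\bibitem{ams} N. Alon, Y. Matias and M. Szegedy. The space complexity of approximating the frequency moments. {\em J. Comput. System Sci.}, 1999.
\end{thebibliography}

\section*{Appendix A: Proof of Theorem \ref{thm:upper}}
Let $L(\theta)=\|Y-X\theta\|^2/n$. For a model $T$, let $\hat\beta(T)$ be the full data least squares fit on $T$, and define
\[
z(T)=\hat\beta(T)+g(\hat\beta(T)),\qquad W_\lambda(T)=L(\hat\beta(T))-L(\beta^o)+\lambda^2|T|.
\]
Thus $z(T)$ holds the fitted coefficients on $T$ and the residual correlations off $T$. Call $(T,\lambda)$ {\em admissible} if
\[
\lambda_*\le\lambda\le R,\qquad |T\cup S|\le s^*-s,\qquad W_\lambda(T)\le310\kappa^2s\lambda^2 .
\]
Call a stage {\em accurate} if $\|\hat z-z(T)\|_\infty\le\lambda/8$. The theorem rests on two lemmas.

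\begin{lemma}[Accurate stages find the model]\label{lem:outer}
Assume A.1 and A.2. The pair $(\emptyset,R)$ is admissible, accurate stages preserve admissibility, and every admissible pair satisfies $\|\hat\beta(T)-\beta^o\|^2\le355\kappa^3s\lambda^2$. After $C\log(esR/b)$ or more stages, all of them accurate, we have $T=S$.
\end{lemma}

\begin{lemma}[Median of polls]\label{lem:poll}
Under the assumptions of Theorem \ref{thm:upper}, consider a stage that starts from an admissible pair. With probability at least $1-\delta/N$, it is accurate and each of its ballots can be written in $O(\cL)$ bits.
\end{lemma}

\subsection*{Proof of Lemma \ref{lem:outer}}
Suppose $|T\cup S|\le s^*$ and $\lambda\ge\lambda_*$. Put
\[
F=T\setminus S,\quad M=S\setminus T,\quad u=\beta^o-\hat\beta(T),\quad d=\|u\|,\quad \zeta=g(\beta^o),\quad z=z(T).
\]
We have $\zeta_S=0$, and $\|\zeta\|_\infty\le\lambda/(8\kappa)$ by A.2. Hence
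\begin{equation}\label{eq:cross}
|u^T\zeta|\le\frac{\lambda\sqrt{|F|}\,d}{8\kappa}\le\frac{d^2+\lambda^2|F|}{16\kappa}.
\end{equation}
Let $V=W_\lambda(T)-\lambda^2|T\cap S|=u^T\hat\Sigma u+2u^T\zeta+\lambda^2|F|$. By A.1 and \eqref{eq:cross},
\begin{equation}\label{eq:V}
\tfrac78(d^2/\kappa+\lambda^2|F|)\le V\le\tfrac98(d^2+\lambda^2|F|).
\end{equation}
Since $V\le W_\lambda(T)$, it follows that
\begin{equation}\label{eq:size}
W_\lambda(T)\le310\kappa^2s\lambda^2\quad\Longrightarrow\quad |F|\le355\kappa^2s\ \text{ and }\ d^2\le355\kappa^3s\lambda^2 .
\end{equation}
The initial pair is admissible because $W_R(\emptyset)\le\|\beta^o\|^2\le4R^2$.

{\bf\em Part I: descent.} Take an accurate stage from an admissible pair, with result $(T^+,\lambda_+)$. Let $G=\|z_A\|^2+\lambda^2|D|$. The vector $\theta=\hat\beta(T)+z_A-z_D$ is supported on $T^+$. Since $g(\hat\beta(T))$ vanishes on $T$ and equals $z$ elsewhere, A.1 gives
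\[
L(\theta)\le L(\hat\beta(T))-\|z_A\|^2+\|z_D\|^2 .
\]
Accuracy gives $|z_j|\ge15\lambda/8$ on $A$ and $|z_j|\le5\lambda/8$ on $D$. Therefore
\begin{equation}\label{eq:descent}
W_\lambda(T^+)\le W_\lambda(T)-G/2 .
\end{equation}

{\bf\em Part II: size of the descent.} On $F\setminus D$ we have $|u_j|\ge3\lambda/8$, so $\lambda^2|F|\le G+8d^2$. At most $s$ indices in $M$ have $|\hat z_j|>2\lambda$, so the sum of $\hat z_j^2$ over them is at most $\|\hat z_A\|^2$. For these indices and for those in $A$, the ratio $z_j/\hat z_j$ lies in $[15/16,17/16]$. The other indices in $M$ have $|z_j|\le17\lambda/8$. Thus $\|z_M\|^2\le2G+5\lambda^2|M|$.

From $g(\hat\beta(T))=\hat\Sigma u+\zeta$ we get $u^T\hat\Sigma u=u_M^Tz_M-u^T\zeta$. By A.1 and \eqref{eq:cross}, $d\le\kappa\|z_M\|+\lambda\sqrt{|F|}/8$. Squaring and inserting the two bounds above gives
\[
d^2\le4\kappa^2G+10\kappa^2\lambda^2|M|+G/32+d^2/4 .
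\]
Together with \eqref{eq:V}, this yields
\begin{equation}\label{eq:d}
d^2\le6\kappa^2G+14\kappa^2\lambda^2|M|,\qquad V\le11d^2+2G .
\end{equation}
Hence $W_\lambda(T)\le68\kappa^2G+155\kappa^2s\lambda^2$. Using this lower bound on $G$ in \eqref{eq:descent},
\[
W_{\lambda_+}(T^+)\le W_\lambda(T^+)\le\Big(1-\frac1{272\kappa^2}\Big)310\kappa^2s\lambda^2\le310\kappa^2s\lambda_+^2 .
\]
As $|T^+\cup S|\le s^*$, we may apply \eqref{eq:size} to $T^+$. It gives $|T^+\cup S|\le356\kappa^2s\le s^*-s$, so the new pair is admissible.

{\bf\em Part III: exact recovery.} After $C\log(eR/b)$ stages we have $\lambda=\lambda_*$. Since $d^2\ge|M|b^2/4$, we then have $36\kappa^2\lambda^2|M|\le d^2$, and \eqref{eq:d} gives $d^2\le12\kappa^2G$. Put $V'=W_\lambda(T)-\lambda^2|S|=V-\lambda^2|M|$. By \eqref{eq:V} and \eqref{eq:d},
\[
\tfrac78\lambda^2(|F|+|M|)\le V'\le134\kappa^2G .
\]
By \eqref{eq:descent}, each further stage multiplies $V'$ by at most $1-1/(268\kappa^2)$. It starts at no more than $310\kappa^2s\lambda^2$. After $C\log(es)$ further stages it stays below $\frac78\lambda^2$, which forces $F=M=\emptyset$. \qed

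\subsection*{Proof of Lemma \ref{lem:poll}}
Given the selected machine, a ballot $Z=we_J$ has mean $u$. For every unit vector $a$,
\[
E(a^TZ)^2\le\sum_{j:u_j\ne0}a_j^2\frac{u_j^2}{\|u\|^2}\Big(\frac{\|u\|^4}{u_j^2}+c_0b^2\Big)\le\|u\|^2+c_0b^2 .
\]
For both kinds of ballot $\|u\|\le\|g^{(i)}(\theta)\|_{(k)}$. By A.3, the variance of a poll in any direction is therefore at most
\[
\nu(\theta)=c_0\big(2b^2+\|\theta-\beta^o\|^2/s\big).
\]
A closed poll has mean $g(\theta)_T$. An entry discarded in an open ballot has magnitude at most $\|g^{(i)}(\theta)\|_{(k)}/\sqrt k$. So, by A.3, the mean of an open poll is within $\sqrt{\nu(\theta)}$ of $g(\theta)$ in each coordinate.

Let $\theta_t$ be the iterates of one inner loop. Put $x_t=\theta_t-\hat\beta(T)$ and $v_t=\|Ex_tx_t^T\|$. We have $E\|x_t\|^2\le s^*v_t$ and $b\le12\kappa\lambda$. Lemma \ref{lem:outer} then gives
\[
E\nu(\theta_t)\le1000\kappa^3c_0(\lambda^2+v_t)=10^{-4}(\lambda^2+v_t)/\kappa .
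\]
On $T$ we have $x_{t+1}=(I-\hat\Sigma_{TT})x_t+\xi_t$, where $\xi_t$ is the conditionally centered poll error. By A.1,
\[
v_{t+1}\le(1-1/\kappa)v_t+E\nu(\theta_t),\qquad\text{so}\qquad v_t\le e^{-t/(2\kappa)}v_0+2\cdot10^{-4}\lambda^2 .
\]
Since $v_0=\|\hat\beta(T)\|^2\le CsR^2$, our choice of $N$ gives $v_N\le3\cdot10^{-4}\lambda^2$.

For any $\theta$ supported on $T$,
\begin{equation}\label{eq:z}
\theta+g(\theta)-z(T)=(I-\hat\Sigma)(\theta-\hat\beta(T)).
\end{equation}
Row $j$ of $I-\hat\Sigma$, restricted to $T$, has norm at most one, by A.1 applied to $T\cup\{j\}$. Adding the bias and the noise of the open poll,
\[
E\big(z_j^{(l)}-z_j(T)\big)^2\le3\big(v_N+2E\nu(\theta_N)\big)\le\lambda^2/256 .
\]
Each repetition thus errs by more than $\lambda/8$ in coordinate $j$ with probability at most $1/4$. By Hoeffding's inequality, some median does so with probability at most $pe^{-N/8}\le\delta/(2N)$.

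Finally, $u$ has at most $k$ non-zero entries, so every weight satisfies $Ew^2\le k^2E\nu(\theta_t)\le Ck^2sR^2$. A stage has $kN(N+1)$ ballots. By Chebyshev's inequality and a union bound, with probability at least $1-\delta/(2N)$ all of them have $\log(2+|w|/b)=O(\cL)$. \qed

\subsection*{Completing the proof of Theorem \ref{thm:upper}}
Allot $O(\cL)$ bits to each ballot, and abort if one does not fit. There are $kN^2(N+1)$ ballots in $N(N+1)$ rounds. By the two lemmas, with probability at least $1-\delta$ all stages are accurate, no ballot overflows, and the output is $S$.

For estimation we use {\em rounded gradient descent} on $T=S$. Start at zero and iterate $\theta\gets\theta+g(\theta)_T$, with every machine reporting $g^{(i)}(\theta)_T$ to Euclidean accuracy $\eta/(2\kappa)$. By A.1, after $t$ steps the distance to $\hat\beta(T)$ is at most $(1-1/\kappa)^t\|\hat\beta(T)\|+\eta/2$. So $C\log(eR/\eta)$ steps suffice. By A.3, each reported entry takes $C\log(mkR/\eta)$ bits. \qed

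\section*{Appendix B: Proof of Theorem \ref{thm:lower}}
All constants in this appendix are absolute. Rescale so that $\sigma=1$. Since $p\ge2$ forces $B\ge1$, we may assume that the right side of \eqref{eq:lower} exceeds one. Then $n_0\ge b^{-2}\ge c^{-1}\log^5n$. By choosing $c$ small, we may therefore assume that $n$ is large and $b\log n$ is small.

We first define an experiment in which the machines hold independent data, each with its own tilt. Lemma \ref{lem:real} shows that a partition of an i.i.d.\ sample can imitate this experiment. Lemmas \ref{lem:info} and \ref{lem:mask} show that, for suitable random tilts, a short transcript can barely detect the signal.

\paragraph{The tilted experiment.} Under $\beta=be_j$, the pair $(x_j,y/\sqrt{1+b^2})$ is standard bivariate normal with correlation $\rho=b/\sqrt{1+b^2}$, and it is independent of the other features. Its density relative to two independent standard normals is
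\begin{equation}\label{eq:ratio}
f(x,\tilde y)=(1-\rho^2)^{-1/2}\exp\Big\{\frac{2\rho x\tilde y-\rho^2(x^2+\tilde y^2)}{2(1-\rho^2)}\Big\}.
\end{equation}
Let $\phi$ be the standard normal density. Let $f_0$ equal $f-1$ on the square $|x|,|\tilde y|\le\sqrt{6\log n}$ and zero elsewhere, and put
\[
\bar f(x,\tilde y)=f_0(x,\tilde y)-\int f_0(x',\tilde y)\phi(x')\,dx' .
\]
Then $|\bar f|\le\alpha:=C_1b\log n$ for a constant $C_1\ge1$, and $\alpha<1$.

A sign vector $\omega\in\{-1,1\}^p$ {\em generates a row} as follows. Draw $\tilde y\sim N(0,1)$ and set $y=\sqrt{1+b^2}\,\tilde y$. Then draw the features $x_j$ independently, with densities $\phi(x)\{1+\omega_j\bar f(x,\tilde y)/\alpha\}$.

Fix an odd, continuously differentiable function $\chi$ with $|\chi|\le1/2$, $0\le\chi'\le1$, and $\chi(t)=t$ for $|t|\le1/4$. For every $\theta\in\mathbb R^p$,
\[
Q_\theta(\omega)=2^{-p}\{1+\chi(\theta^T\omega)\}
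\]
is a probability distribution on sign vectors.

Give the $n$ row positions i.i.d.\ labels, equal to $0$ with probability $1/2$ and to each $i\in\{1,\dots,m\}$ with probability $1/(2m)$. Condition on there being no {\em overflow}, meaning that no label $i\ge1$ occurs more than $n_0$ times. Machine $i$ receives the positions labelled $i$, and the positions labelled $0$ fill the remaining places in order. In the {\em tilted experiment} with tilts $\theta_1,\dots,\theta_m$, each row with label $i$ is generated independently from $\omega\sim Q_{\theta_i}$, where $\theta_0=0$.

\begin{lemma}[Partitions realize tilts]\label{lem:real}
Suppose that $\sum_i\theta_i=2m\alpha e_j$ and $\max_i\|\theta_i\|^2\le1/(200\log n)$. Then there is a partition rule under which the machines' data for $\beta=be_j$ are within total variation $1/20$ of the tilted experiment.
\end{lemma}

The law of the labels does not depend on the tilts. In the next two lemmas we fix the labels and all coins of the protocol. There are then at most $2^B$ transcripts $\pi$. The event that $\pi$ occurs has the form $\bigcap_i\mathcal E_i(\pi)$, where $\mathcal E_i(\pi)$ depends only on the data of machine $i$. These data are independent across machines, so
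\begin{equation}\label{eq:product}
P_\theta(\pi)=\prod_{i=1}^mF_i(\pi,\theta_i),\qquad F_i\ge0 .
\end{equation}
Each $F_i(\pi,\cdot)$ is either identically zero, or positive and continuously differentiable. We discard transcripts of probability zero. The following lemma is a version of the bound in \cite{bho}.

\begin{lemma}[Information in a transcript]\label{lem:info}
(a) Let a random vector $W$ satisfy $Ee^{a^TW}\le e^{\nu\|a\|^2/2}$ for all $a$. Then $\|E[W\mid\mathcal E]\|^2\le2\nu\log(1/P(\mathcal E))$ for every event $\mathcal E$ of positive probability.

(b) For all tilts and all $\varsigma_i\in\{-1,0,1\}$, we have $E\|\sum_i\varsigma_i\nabla_{\theta_i}\log P_\theta(\pi)\|^2\le C_2n_0B$.
\end{lemma}

\paragraph{Nested masks.} Form $2^\ell$ teams of $m'=\lfloor m/2^\ell\rfloor$ machines. All members of a team receive the same tilt, and leftover machines receive zero. Define the scales
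\[
t_\ell=2m\alpha/m',\qquad r=\big\lceil(t_\ell\sqrt{n_0})^{1/\ell}\big\rceil,\qquad t_d=t_\ell\,r^{d-\ell}\quad(1\le d\le\ell).
\]
Then $2^{\ell+1}\alpha\le t_\ell\le2^{\ell+2}\alpha$ and $t_\ell\sqrt{n_0}\ge1$. Consequently
\begin{equation}\label{eq:scales}
r\le2(t_\ell\sqrt{n_0})^{1/\ell},\qquad 2^{1-\ell}\le t_1\sqrt{n_0}\le r .
\end{equation}
With $C_3=e\max\{64,C_2\}$ and $c_1=1/16000$, define the densities
\[
\gamma=\frac1{20C_3r^2},\qquad q_0=\frac{c_1}{4^\ell p\,t_1^2\log n},\qquad q_d=q_0\gamma^d .
\]
By \eqref{eq:scales} and $p\ge n_0$, we have $q_0<1$. Call a subset of $\{1,\dots,p\}$ {\em $q$-random} if it contains each index independently with probability $q$.

For a set $U$ and a vector $w$, we define a random list $\Split_d(U,w)$ of $2^d$ vectors that sum to $w$. The list $\Split_0(U,w)$ consists of $w$ alone. For $d\ge1$:
\begin{enumerate}
\item Enlarge $U$ to $U'$ by adding each other index independently with probability $(q_{d-1}-q_d)/(1-q_d)$.
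\item Draw a {\em mask} $v$ that vanishes off $U'$ and has independent entries with density $e^{-|x|/t_d}/(2t_d)$ on $U'$.
\item Concatenate independent copies of $\Split_{d-1}(U',w+v)$ and $\Split_{d-1}(U',-v)$. We call these the left and right halves.
\end{enumerate}
If $U$ is $q_d$-random, then $U'$ is $q_{d-1}$-random. Moreover, given $(U',v)$, the set $U$ contains each element of $U'$ independently with probability $\gamma$.

Give the vectors of $\Split_d(U,w)$ as tilts to any fixed list of $2^d$ teams, and let $o$ denote the tilts of the other teams. Write $\Pi_d(U,w,o)$ for the law of the transcript, averaged over the randomness of the split. Let $H^2(\mu,\mu')=\sum_\pi(\sqrt{\mu(\pi)}-\sqrt{\mu'(\pi)})^2$. Recall that $H$ is a metric and that $H^2$ is jointly convex.

\begin{lemma}[Masks hide a shift]\label{lem:mask}
Let $1\le d\le\ell$ and $h\in\{-t_d,t_d\}$. For any joint law of $(U,w,o)$ under which $U$ is $q_d$-random,
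\[
E\sum_{j\in U}H^2\big(\Pi_d(U,w,o),\Pi_d(U,w+he_j,o)\big)\le16B .
\]
\end{lemma}
The shift grows by the factor $r$ at each level, while the bound stays the same.

\subsection*{Proof of Lemma \ref{lem:real}}
For uniform $\omega$, the Cauchy--Schwarz and Hoeffding inequalities give
\[
E|\chi(\theta_i^T\omega)-\theta_i^T\omega|\le\|\theta_i\|\,P(|\theta_i^T\omega|>1/4)^{1/2}\le\sqrt2\,\|\theta_i\|e^{-1/(64\|\theta_i\|^2)}\le n^{-3}.
\]
Before we condition on the labels, the sign vectors are i.i.d.\ from $\frac12Q_0+\frac1{2m}\sum_iQ_{\theta_i}$. This law is therefore within $n^{-3}$ of $2^{-p}(1+\alpha\omega_j)$ in total variation. The latter law generates a row $(x,\tilde y)$ with density $1+\bar f(x_j,\tilde y)$ relative to independent standard normals.

Since $\int(f-1)\phi(x)\,dx=0$, the total variation distance between the densities $1+\bar f$ and $f$ is at most the Gaussian integral of $|f-1|$ outside the square. That integral is at most $8n^{-3}$, because both marginals of $f$ are standard normal. So the unlabelled sample is within $9n^{-2}$ of a true sample.

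The partition rule labels each true row by drawing from the conditional law of the label given the row in this mixture. It then allocates the rows as in the tilted experiment, or arbitrarily in case of overflow. Applying the same randomized map to two laws does not increase their distance. By Chernoff's bound, an overflow in the mixture has probability at most $me^{-n_0/6}$. The total distance is at most $9n^{-2}+me^{-n_0/6}\le1/20$. \qed

\subsection*{Proof of Lemma \ref{lem:info}}
(a) Jensen's inequality gives $a^TE[W\mid\mathcal E]\le\nu\|a\|^2/2+\log(1/P(\mathcal E))$. Take $a=E[W\mid\mathcal E]/\nu$.

(b) The score of $Q_\theta$ is $\omega\chi'(\theta^T\omega)/\{1+\chi(\theta^T\omega)\}$. It is centered, and its inner product with $a$ has magnitude at most $2|a^T\omega|$. Since $Q_\theta\le\frac32\,2^{-p}$, the score is sub-Gaussian with an absolute constant. Let $W_i$ be the sum of the scores over the at most $n_0$ rows labelled $i$. It satisfies the hypothesis of (a) with $\nu=O(n_0)$. Moreover,
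\[
\nabla_{\theta_i}\log P_\theta(\pi)=E[W_i\mid\mathcal E_i(\pi)]=E[W_i\mid\pi].
\]
The $W_i$ are independent, and they remain independent given $\pi$. For $i\ne i'$ the expected inner product of the two gradients is thus $EW_i^TW_{i'}=0$. By (a) and \eqref{eq:product}, the squared norms of the gradients sum to at most $2\nu\log(1/P_\theta(\pi))$. The entropy of $\pi$ is at most $B\log2$, which proves the claim. \qed

\subsection*{Proof of Lemma \ref{lem:mask}}
We use induction on $d$. Let $(U',v)$ be the set and mask drawn at the top of $\Split_d$. Let $\Psi(x,y)$ be the law of the transcript when the two halves are $\Split_{d-1}(U',x)$ and $\Split_{d-1}(U',y)$. The halves are drawn independently, so \eqref{eq:product} gives
\begin{equation}\label{eq:factor}
\Psi(x,y)(\pi)=F_L(\pi,U',x)\,F_R(\pi,U',y)\,F_O(\pi,o).
\end{equation}
Put
\[
D(v)=\Psi(w+v,-v),\qquad D_j(v)=\Psi(w+v,-v+he_j).
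\]

{\bf\em Part I: moving the mask.} We claim that
\begin{equation}\label{eq:diag}
E\sum_{j\in U'}H^2\big(D(v),D(v-he_j)\big)\le C_3r^2B .
\end{equation}
We use the following {\em shift bound}. Given $(U,w,o,U')$, for $j\in U'$ and $|t|\le t_d$, the density of $v+te_j$ is at most $e$ times that of $v$.

For $d=1$, the Cauchy--Schwarz inequality along the segment gives
\[
H^2\big(D(v),D(v-he_j)\big)\le\frac{t_1^2}4\int_0^1I_j(v-uhe_j)\,du,\qquad I_j(v)=E_{\pi\sim D(v)}\big(\partial_{v_j}\log D(v)(\pi)\big)^2 .
\]
Lemma \ref{lem:info}(b), with sign $+1$ on the left team and $-1$ on the right team, gives $\sum_jI_j(v)\le C_2n_0B$ for every $v$. By the shift bound and \eqref{eq:scales}, the left side of \eqref{eq:diag} is at most $eC_2t_1^2n_0B\le C_3r^2B$.

For $d\ge2$, let $t=-h/r\in\{-t_{d-1},t_{d-1}\}$, and define
\[
a_j(v)=H\big(D(v),\Psi(w+v+te_j,-v)\big),\qquad a'_j(v)=H\big(D(v),\Psi(w+v,-v+te_j)\big).
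\]
Apply the induction hypothesis to one half, counting the tilts of the other half as part of $o$. This is allowed because $U'$ is $q_{d-1}$-random. By convexity, both $E\sum_{j\in U'}a_j(v)^2$ and $E\sum_{j\in U'}a'_j(v)^2$ are at most $16B$. The triangle inequality gives
\[
H\big(D(v),D(v+te_j)\big)\le a_j(v)+a'_j(v+te_j).
\]
Chaining $r$ such steps bounds $H(D(v),D(v-he_j))$ by a sum of $2r$ terms. Each term is evaluated at a shift of $v$ by at most $t_d$ in coordinate $j$. By Cauchy--Schwarz and the shift bound, the left side of \eqref{eq:diag} is at most $(2r)^2\cdot16eB\le C_3r^2B$.

{\bf\em Part II: moving the right half alone.} This step is the Pythagorean lemma of \cite{bjks}. By \eqref{eq:factor} and the inequality of arithmetic and geometric means, at every $\pi$,
\[
\sqrt{\Psi(x,y)\Psi(x,y')}+\sqrt{\Psi(x',y)\Psi(x',y')}\ge2\sqrt{\Psi(x,y)\Psi(x',y')}.
\]
Summing over $\pi$ gives $H^2(\Psi(x,y),\Psi(x,y'))\le2H^2(\Psi(x,y),\Psi(x',y'))$. With \eqref{eq:diag}, we obtain
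\begin{equation}\label{eq:right}
E\sum_{j\in U'}H^2\big(D(v),D_j(v)\big)\le2C_3r^2B .
\end{equation}

{\bf\em Part III: passing from $U'$ to $U$.} This step removes the factor $r^2$. It uses the fact that the right half does not know which elements of $U'$ belong to $U$. With $0/0=0$, define
\[
\psi_j(\pi)=\frac{F_R(\pi,U',-v)-F_R(\pi,U',-v+he_j)}{F_R(\pi,U',-v)+F_R(\pi,U',-v+he_j)}\in[-1,1].
\]
For fixed $\pi$, this is a function of $(U',v)$ alone. Set
\[
Z_\pi=\sum_{j\in U}\psi_j(\pi)-\gamma\sum_{j\in U'}\big(\psi_j(\pi)+\psi_j(\pi)^2\big).
\]
Given $(U',v)$, the set $U$ keeps each element of $U'$ independently with probability $\gamma$. Also $1+\gamma(e^x-1)\le e^{\gamma(x+x^2)}$ on $[-1,1]$. Hence $Ee^{Z_\pi}\le1$ for every fixed $\pi$, and so
\begin{equation}\label{eq:max}
E\max_\pi Z_\pi\le\log\sum_\pi Ee^{Z_\pi}\le B\log2 .
\end{equation}

Abbreviate $D=D(v)$ and $D_j=D_j(v)$, and let $\Delta_j=\sum_\pi(D-D_j)^2/(D+D_j)$. Then $H^2(D,D_j)\le\Delta_j\le2H^2(D,D_j)$. By \eqref{eq:factor}, $\psi_j=(D-D_j)/(D+D_j)$ wherever $D>0$. Writing $D-D_j=2D-(D+D_j)$ and using $\sum_\pi(D-D_j)=0$, we find
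\[
\sum_\pi D\psi_j=\Delta_j/2 .
\]
Clearly also $\sum_\pi D\psi_j^2\le\Delta_j$. Since $\sum_\pi D(\pi)Z_\pi\le\max_\pi Z_\pi$, the bound \eqref{eq:max} yields
\[
E\sum_{j\in U}\Delta_j\le3\gamma\,E\sum_{j\in U'}\Delta_j+2B\log2 .
\]
By \eqref{eq:right} and the choice of $\gamma$,
\begin{equation}\label{eq:thin}
E\sum_{j\in U}H^2(D,D_j)\le12\gamma C_3r^2B+2B\log2\le2B .
\end{equation}

{\bf\em Part IV: averaging over the mask.} Fix $(U,w,o)$, and let $E'$ denote expectation over $(U',v)$. Thus $\Pi:=\Pi_d(U,w,o)=E'D(v)$. For $j\in U$, let
\[
\Lambda_j=\exp\{(|v_j|-|v_j-h|)/t_d\}.
\]
These likelihood ratios are independent, have mean one and lie in $[1/e,e]$. Changing variables from $v$ to $v+he_j$ gives
\[
\Pi^j:=\Pi_d(U,w+he_j,o)=E'[\Lambda_jD_j(v)].
\]
Consider the intermediate law $M_j=E'[\Lambda_jD(v)]$. Convexity, under the probability measure with weight $\Lambda_j$, gives $H^2(M_j,\Pi^j)\le e\,E'H^2(D,D_j)$.

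Next, $M_j(\pi)/\Pi(\pi)$ is the posterior mean of $\Lambda_j$ given $\pi$. By Hoeffding's lemma, the vector $(\Lambda_j-1)_{j\in U}$ satisfies the hypothesis of Lemma \ref{lem:info}(a) with $\nu=(e-1/e)^2/4$. Since $(\sqrt x-1)^2\le(x-1)^2$,
\[
\sum_{j\in U}H^2(\Pi,M_j)\le\sum_\pi\Pi(\pi)\cdot2\nu\log\frac1{\Pi(\pi)}\le2\nu B\log2\le2B .
\]
The triangle inequality and \eqref{eq:thin} now give
\[
E\sum_{j\in U}H^2(\Pi,\Pi^j)\le4B+4eB\le16B,
\]
which completes the induction. \qed

\subsection*{Completing the proof of Theorem \ref{thm:lower}}
Let $U$ be $q_\ell$-random, and put $K=E|U|=pq_\ell$. By \eqref{eq:scales} and $t_\ell\le2^{\ell+2}C_1b\log n$,
\[
K=\frac{c_1}{(80C_3)^\ell\,r^2t_\ell^2\log n}\ge\frac{c_2^\ell}{\log^5n}\,b^{-2}(n_0b^2)^{-1/\ell}
\]
for a constant $c_2>0$. Take $c\le c_2/100$. Then $K$ is at least $100$ times the right side of \eqref{eq:lower}. In particular $K\ge100$, and it suffices to show that $B\ge K/60$.

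Condition on $j\in U$, and draw the team tilts from $\Split_\ell(U,t_\ell e_j)$. The tilts of the machines sum to $m't_\ell e_j=2m\alpha e_j$. A mask drawn at level $d$ satisfies
\[
E\|v\|^2\le2t_d^2(1+pq_{d-1})\le4t_d^2pq_{d-1}\le4t_1^2pq_0,
\]
because $pq_{d-1}\ge K\ge1$ and $\gamma r^2\le1$. The same bound holds for $\|t_\ell e_j\|^2$. Every tilt is a signed sum of some of these $2^\ell$ vectors, namely the $2^\ell-1$ masks and $t_\ell e_j$. Therefore
\[
E\max_i\|\theta_i\|^2\le4^{\ell+1}t_1^2pq_0=4c_1/\log n .
\]
By Markov's inequality, the hypothesis of Lemma \ref{lem:real} holds with probability at least $19/20$. The tilts are independent of the protocol's coins. Hence, in the tilted experiment, the protocol returns $\{j\}$ with probability at least $\frac{19}{20}(\frac34-\frac1{20})\ge0.6$.

For fixed labels and coins, let $\Pi=\Pi_\ell(U,0)$ and $\Pi^j=\Pi_\ell(U,t_\ell e_j)$. At level $\ell$ there are no other teams, so $o$ is empty. Let $\mathcal A_j$ be the set of transcripts with output $\{j\}$. These sets are disjoint, and $\Pi^j(\mathcal A_j)\le2\Pi(\mathcal A_j)+2H^2(\Pi,\Pi^j)$. Apply Lemma \ref{lem:mask} and then average over labels and coins:
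\[
0.6K\le E\sum_{j\in U}\Pi^j(\mathcal A_j)\le2+32B .
\]
Since $K\ge100$, this gives $B\ge K/60$. \qed

\section*{Appendix C: Assumption justification}
We now verify A.1--A.3 for random designs. The main point is that there are at most $(em)^{n_0}$ possible subsets, so all of them can be controlled at the price of a factor $\log(em)$.

\begin{theorem}\label{thm:just}
Let $X$ be as in the Gaussian model, let $\epsilon$ be any random vector independent of $X$, and let $0<\delta<1/2$. Each of the following conclusions holds with probability at least $1-\delta-P(\|\epsilon\|^2>2n\sigma^2)$.
\begin{enumerate}
\item[(a)] If $n_0\ge C(s+\sigma^2/b^2)\log(p/\delta)$, then A.1--A.3 hold for all partitions, with $k$ given by \eqref{eq:k}.
\item[(b)] Suppose that the errors are i.i.d.\ $N(0,\sigma^2)$, that the partition is independent of $\epsilon$ given $X$, and that $n_0\ge C(s+\sigma^2/b^2)\log(em)\log(mp/\delta)$. Then A.1--A.3 hold with $k=\lceil Cs\log(em)\rceil$.
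\end{enumerate}
\end{theorem}

\subsection*{Proof of Theorem \ref{thm:just}}
Below, $C'$ denotes constants that depend on $\kappa$ but not on the constant $C$ in the statement.

{\bf\em Part I: the design.} For an $n'\times d$ standard Gaussian matrix, the largest singular value exceeds $\sqrt{n'}+\sqrt d+t$ with probability at most $e^{-t^2/2}$. When $d\le n'$, the same bound holds for the probability that the smallest is below $\sqrt{n'}-\sqrt d-t$ \cite[Theorem II.13]{ds}. A union bound over sets of $\min(s^*,p)$ columns proves A.1 outside an event of probability $\delta/4$.

There are at most $(em)^{n_0}p^d$ submatrices with $n_0$ rows and $d$ columns. Take $t^2/2=n_0\log(em)+d\log(8p/\delta)$ and sum over $d\ge1$. Outside a further event of probability $\delta/4$,
\begin{equation}\label{eq:block}
\|X_{I,U}\|^2\le C'\{n_0\log(em)+|U|\log(p/\delta)\}\quad\text{for all }|I|=n_0\text{ and all }U .
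\end{equation}

{\bf\em Part II: the pooled fit.} The vectors $\beta^o-\beta$ and $g(\beta^o)$ are functions of $(X^TX,X^T\epsilon)$. The law of $X$ is invariant under left rotations. In this part we may therefore take $\epsilon$ to be uniform on a sphere, given $X$ and $\|\epsilon\|$. Under A.1, each coordinate of the two vectors has the form $a^T\epsilon$, where $a$ depends only on $X$ and $\|a\|^2\le\kappa/n$. On the sphere, $|a^T\epsilon|>t\|a\|\|\epsilon\|/\sqrt n$ has probability at most $2e^{-t^2/2}$. So if $\|\epsilon\|^2\le2n\sigma^2$, then outside an event of probability $\delta/4$,
\begin{equation}\label{eq:noise}
\|\beta^o-\beta\|_\infty+\|g(\beta^o)\|_\infty\le C'\sigma\sqrt{\log(p/\delta)/n}\le b/(96\kappa^2).
\end{equation}
This implies A.2.

{\bf\em Part III: arbitrary partitions.} Let $\Gamma=C'\{\log(em)+k\log(p/\delta)/n_0\}$. By \eqref{eq:block}, every $\xi\in\mathbb R^n$ and every partition satisfy
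\begin{equation}\label{eq:Gamma}
\frac1m\sum_i\big\|X^{(i)T}\xi^{(i)}/n_0\big\|_{(k)}^2\le\Gamma\|\xi\|^2/n .
\end{equation}
Take $\xi=Y-X\theta$. Since $\|Y-X\beta^o\|\le\|\epsilon\|$, A.1 gives $\|\xi\|^2/n\le4\sigma^2+2\|\theta-\beta^o\|^2$. For $C$ large, $\Gamma\le c_0k/\{4(s+\sigma^2/b^2)\}$. This proves A.3, and hence (a).

{\bf\em Part IV: partitions that ignore the errors.} Write
\[
g^{(i)}(\theta)=X^{(i)T}\epsilon^{(i)}/n_0+X^{(i)T}X^{(i)}(\beta-\theta)/n_0 .
\]
Given $X$ and the partition, the entries of the first term are centered Gaussians. By \eqref{eq:block}, their variances are at most $C'\sigma^2\log(em)/n_0$. Outside an event of probability $\delta/4$, all $mp$ of them have square at most $c_0b^2/4$. For the second term, use \eqref{eq:Gamma} with $\xi=X(\beta-\theta)$. Now $\Gamma\le c_0k/(4s)$, and \eqref{eq:noise} gives $\|\xi\|^2/n\le2\|\theta-\beta^o\|^2+sb^2/2$. Twice the sum of the two contributions is at most the right side of A.3, which proves (b). \qed

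\section*{Appendix D: Proof of Theorem \ref{thm:two} and Theorem \ref{thm:main}}
\subsection*{Proof of Theorem \ref{thm:two}}
We work on the event from Parts I--III of Appendix C, with $k$ given by \eqref{eq:k}. This event has probability at least $1-2\delta$, since $P(\|\epsilon\|^2>2n\sigma^2)\le e^{-n/8}\le\delta$. We keep the outer loop of Algorithm \ref{alg} and compute $\hat z$ differently. By Lemma \ref{lem:outer}, it suffices to make each stage accurate with probability $1-\delta/N$, starting from an admissible pair $(T,\lambda)$.

Rounded gradient descent on $T$ finds $\theta$ with $\|\theta-\hat\beta(T)\|\le\lambda/32$, at a cost of $Cs\cL^2$ bits. By \eqref{eq:z}, $\|\theta+g(\theta)-z(T)\|_\infty\le\lambda/32$.

Each machine soft-thresholds $g^{(i)}(\theta)$ at level $\lambda/32$ to obtain $h^{(i)}$. The average $h=(h^{(1)}+h^{(2)})/2$ satisfies $\|h-g(\theta)\|_\infty\le\lambda/32$. By A.3 and Lemma \ref{lem:outer},
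\[
\|g^{(i)}(\theta)\|_{(k)}^2\le2\cdot10^{-4}k\lambda^2<k(\lambda/32)^2,
\]
so $h$ has at most $2k$ non-zero entries. Soft thresholding is odd and $1$-Lipschitz, which gives $|h_j|\le|g_j(\theta)|$. This is the step that requires $m=2$. Now write $g(\theta)=g(\beta^o)+\hat\Sigma(\beta^o-\theta)$. By \eqref{eq:block}, any $2k$ columns of $X$ have operator norm at most $C\sqrt n$. Together with A.1 and \eqref{eq:noise}, this gives
\[
\|h\|^2\le\|g(\theta)\|_{(2k)}^2\le\frac{Ck\sigma^2\log(p/\delta)}n+C\|\theta-\beta^o\|^2\le k'\lambda^2,\qquad
k'=\Big\lceil C\Big(s+\frac{\sigma^4\log(p/\delta)}{nb^4}\Big)\Big\rceil .
\]

We estimate $h$ with the random sign sketch of \cite{ams}. For a common uniform $\xi\in\{-1,1\}^p$, machine $i$ reports $\xi^Th^{(i)}$ to accuracy $\lambda/32$, using $O(\cL)$ bits. The variable $\xi_j\,\xi^Th$ has mean $h_j$ and second moment $\|h\|^2$. An average of $4096k'$ copies is therefore within $\lambda/32$ of $h_j$ with probability at least $3/4$. The median of $N$ such averages is this accurate for all $j$ with probability at least $1-\delta/N$. Rounding moves the median by at most $\lambda/32$.

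Let $\hat z$ be $\theta$ plus this estimate of $h$. The four errors add up to at most $\lambda/8$, so the stage is accurate. The $N$ stages cost $Ck'\cL^3$ bits in total. \qed

\subsection*{Proof of Theorem \ref{thm:main}}
Take $\delta=1/n$. The upper bounds in (a) and (c) follow from Theorem \ref{thm:upper}, combined with Theorem \ref{thm:just}(b) and Theorem \ref{thm:just}(a), respectively. The upper bound in (b) is Theorem \ref{thm:two}.

For fixed coins, a protocol of cost $B$ has at most $2^B$ outputs. Taking $S$ uniform among sets of size $s$, with all coefficients on $S$ equal to $b$, shows that $2^{B^*}\ge\frac34\binom ps$. Hence $B^*\ge n^{\iota-o(1)}$ in all three cases.

For the remaining terms, take $\Sigma=I/2$ and apply Theorem \ref{thm:lower} with $b/\sqrt2$ in place of $b$. Since $n_0b^2/\sigma^2\le n^\tau$, every fixed $\ell\le\log_2m$ gives
\[
B^*\ge n^{1-\tau-\tau/\ell-o(1)} .
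\]
The choice $\ell=1$ proves (b). If $m\to\infty$, every fixed $\ell$ is eventually allowed, which proves (c). \qed

\end{document}
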